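# The Cost of Evaluating Treatment Rules Ex Post under Unknown Low-Order Interference within Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

When units do not interfere, a single randomized experiment can later be used to compare any individualized treatment rule with a lottery that treats equally many units. We determine what such *ex-post* evaluation costs when units affect one another in unknown ways within each of $G$ independent sites of size $m$, and site averages have bounded second moments. Suppose the interference is additive. Then, for every class of rules, the minimax mean squared error over all designs and estimators equals $\inf_\epsilon(\epsilon^2+\gamma_\epsilon^2/G)$ up to universal constants, where $\gamma_\epsilon$ is an approximate factorization norm of the class. A design that treats a fixed number of units per site attains this error, and the lower bound covers sequential designs. We extend the design to interference of any fixed polynomial order $\beta$. For the prescriptive effect curve of a given score, the optimal error is then of order $\min\{1,(\log m)^{2\beta}/G\}$. In contrast, complete randomization needs at least order $m^\beta$ sites, and deploying the rules themselves needs at least order $\sqrt m$ sites. The minimax evaluation error also determines the squared regret of choosing a rule, up to the logarithm of the number of rules. In particular, learning a linear rule in $d$ binary covariates can require exponentially many sites in $d$, although the class has VC dimension $d+1$.

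**Key Words:** causal inference, experimental design, factorization norm, policy learning, spillover effects

## 1 Introduction

Individualized treatment rules (ITRs) allocate scarce programs within schools, villages, and markets, and there is a large literature on how to learn them (e.g., Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Imai and Li (2019) study how to evaluate them. Their Population Average Prescriptive Effect (PAPE) compares a rule with a lottery that treats the same number of units, and varying the budget traces out a prescriptive effect curve. They show that a completely randomized experiment can evaluate a rule chosen after the experiment has ended. Under simplifying assumptions, this *ex-post* evaluation is even more precise than an *ex-ante* evaluation, which deploys the rule in one arm. Their analysis assumes no interference, and they leave its removal to future work.

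Interference changes the problem. The value of treating a unit now includes its effect on others, and if we do not know who they are, this effect shows up only in the site average. Complete randomization treats nearly the same share of high-priority and low-priority units, so the site average says little about the difference between them. Deploying a rule avoids this difficulty, but only for that rule. We therefore ask how many sites are needed, and how treatment should be assigned, when the experimenter knows only that the rule will come from a class $\Pi$.

We study $G$ independent sites of $m$ units. The average outcome in a site has a bounded second moment, and its expectation is an unknown polynomial of degree at most $\beta$ in the treatments there. We first determine, within a factor of 16, how precisely a given design that is independent across sites can evaluate a given rule (Section 2.2).

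Our main result solves the design problem for additive interference, $\beta=1$ (Section 2.3). For every class $\Pi$, the minimax error is determined up to universal constants by an approximate factorization norm of $\Pi$. The optimal design correlates the treatments of units that the rules treat alike. For fixed $\beta>1$, we construct a design whose cost is the $2\beta$th power of this norm when the rules have the same layout in all sites (Section 2.4).

We then return to the comparison of ex-ante and ex-post evaluation (Section 2.5). For the prescriptive effect curve of a given score, the variance of an optimal design is larger than $1/G$ by a factor of order $(\log m)^{2\beta}$. The factor is at least of order $m^\beta$ under complete randomization and $\sqrt m$ under ex-ante designs. Hence both designs considered by Imai and Li (2019) are far from optimal. For $\beta=1$, a simple design attains the asymptotically exact constant among nonadaptive designs.

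We also show that choosing a rule is as hard as evaluating the class, up to the logarithm of its size (Section 2.6). Section 3 applies the results to trees and linear rules and considers limits on the influence of any one unit. Section 4 concludes.

Earlier work on interference within clusters often uses randomized saturation designs (e.g., Hudgens and Halloran, 2008; Baird et al., 2018). For a given design, additive and low-order outcome models yield unbiased estimators (Swaminathan et al., 2017; Cortez-Rodriguez, Eichhorn and Yu, 2023). The closest causal study is Zhang and Imai (2023), who evaluate and learn ITRs under additive interference within clusters while taking the assignment mechanism as given. Others study policy learning and off-policy estimation on networks (e.g., Viviano and Rudder, 2020; Viviano, 2025; Loomba and Eckles, 2026; Wang et al., 2026), or optimize the design for an estimand fixed in advance (e.g., Chen et al., 2023; Borusyak, Hull and Munro, 2026; Karwa and Airoldi, 2026). To our knowledge, the optimal design and its risk have not been found for a general class of rules.

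Our tools come from several fields. Theorem 1 adapts the modulus of continuity method of Donoho (1994). Approximate factorization norms come from communication complexity (Linial and Shraibman, 2009). Edmonds, Nikolov and Ullman (2020) show that they govern non-interactive local differential privacy, which is the closest mathematical analogue of Theorem 2; see also Feldman (2008) on correlational statistical queries. Rounding a Gaussian vector to signs is standard (Nesterov, 1998), and Chen et al. (2023) use it to design network experiments. We credit other ideas where they are used.

## 2 The Proposed Methodology

### 2.1 The Setup and Assumptions

An experiment is run in $G$ sites, each with $m\ge2$ units. We condition on all pre-treatment covariates. Let $t\in\{0,1\}^m$ be an assignment within a site and $|t|$ the number of treated units. We write $s=2t-\mathbf 1$ and regard any function of $t$ also as a function of $s$.

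**Assumption 1 (No Interference between Sites)** *The outcome of unit $j$ in site $g$ is $Y_{gj}(t)$, where $t$ is the assignment in that site. The potential outcomes of different sites are independent.*

**Assumption 2 (Interference of Order $\beta$)** *The site average $\overline Y_g(t)=\sum_jY_{gj}(t)/m$ satisfies $\mathbb E\{\overline Y_g(t)^2\}\le1$ for all $t$. Its mean $W_g(t)=\mathbb E\{\overline Y_g(t)\}$ is a polynomial in $t$ of degree at most $\beta\ge1$.*

**Assumption 3 (Randomization)** *The assignment $T_g$ is a function of the covariates, the data from sites $1,\dots,g-1$, and a random seed that is independent of the potential outcomes. The seed, the assignments, and all individual outcomes are observed.*

The sites need not be identically distributed. The polynomial condition holds if each outcome is an arbitrary function of the treatments of at most $\beta$ unknown units. With $\beta=1$, it allows additive spillovers on any unknown network, including the linear-in-means model of Manski (1993). We call a design *nonadaptive* if it does not use outcomes, and *independent* if in addition $T_1,\dots,T_G$ are independent.

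Given the covariates, an ITR is a list of assignments $f=(f_1,\dots,f_G)$, which treats the proportion $p_g(f)=|f_g|/m$ of site $g$. A *lottery* treats a uniformly random subset of a given size. The PAPE compares the rule with the lottery of the same size in each site,

$$
\tau_f=\frac1G\sum_{g=1}^G\Delta_{f_g}(W_g),\qquad \Delta_t(W)=W(t)-\binom m{|t|}^{-1}\sum_{t':|t'|=|t|}W(t').
$$

For a design $D$, let $R(f,D)=\inf_{\hat\tau}\sup\mathbb E(\hat\tau-\tau_f)^2$. The infimum is over all estimators, and the supremum is over all outcome distributions satisfying Assumptions 1 and 2. In an ex-post evaluation the design is chosen before the rule, so the minimax risk of a class $\Pi$ is

$$
R_\beta(\Pi)=\inf_D\max_{f\in\Pi}R(f,D).
$$

For a single known rule, a fair coin in each site can choose between the rule and its lottery. Weighting the site averages by $\pm2$ then gives risk at most $4/G$.

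We say that $\Pi$ has a *common layout* if the units can be labeled so that $f_1=\dots=f_G$ for every $f\in\Pi$. Throughout, $c$ and $C$ are positive universal constants, while $c_\beta$ and $C_\beta$ depend only on $\beta$. The symbols $\asymp$ and $\asymp_\beta$ denote equality up to such constants.

### 2.2 Evaluation with a Given Experiment

Let $\mathcal W_\beta$ be the set of polynomials of degree at most $\beta$ that map $\{0,1\}^m$ into $[-1,1]$. Assumption 2 implies $W_g\in\mathcal W_\beta$. For assignment distributions $\mu=(\mu_1,\dots,\mu_G)$, define

$$
\omega(f,\mu)=\max\Big\{\frac1G\sum_g\Delta_{f_g}(W_g):\ W_g\in\mathcal W_\beta,\ \sum_g\mathbb E_{\mu_g}(W_g^2)\le1\Big\}.
$$

This is the largest PAPE that can go undetected in the experiment.

**Theorem 1 (Risk of a Given Design)** *Under Assumptions 1–3, the following hold.*

*(a) If $D$ is independent with $T_g\sim\mu_g$, then $R(f,D)\le\omega(f,\mu)^2$ for every rule $f$.*

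*(b) For every design $D$ there is a $\mu$ such that $R(f,D)\ge\omega(f,\mu)^2/16$ for every rule $f$. If $D$ is nonadaptive, $\mu_g$ is the distribution of $T_g$.*

Appendix A.1 contains the proof. The lower bound uses only a polynomial spillover and a normal site effect. The theorem shows that adaptivity and dependence across sites can improve the risk by at most a constant factor.

### 2.3 The Optimal Design under Additive Interference

A *factorization* of $\Pi$ consists of unit vectors $a_{gj}$ in a Euclidean space, one for each unit, and vectors $v_g(f)$, one for each site and rule. Its error and length at $f$ are

$$
e(f)=\frac1G\sum_g\max_j\big|f_{gj}-p_g(f)-\langle a_{gj},v_g(f)\rangle\big|,\qquad \ell(f)=\Big\{\frac1G\sum_g\|v_g(f)\|^2\Big\}^{1/2}.
$$

Let $\gamma_\epsilon=\gamma_\epsilon(\Pi)$ be the infimum of $\max_f\ell(f)$ over factorizations with $\max_fe(f)\le\epsilon$. This is the value of a semidefinite program whose size is polynomial in $G$, $m$, and $|\Pi|$.

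Under a common layout, one factorization can serve all sites. To see this, concatenate the vectors of the different sites and divide by $\sqrt G$, which preserves $\ell(f)$ and does not increase $e(f)$. In that case, $\gamma_\epsilon$ is the usual approximate $\gamma_2$ norm of the matrix with entries $f_j-p(f)$.

A factorization defines a design. Choose a number $k_0\in\{1,\dots,m-1\}$ of units to treat in each site, and put $q=k_0/m$ and $\kappa=\min(q,1-q)$. Independently in each site, draw a standard normal vector $\xi_g$ and set

$$
\sigma_{gj}=\operatorname{sign}\langle a_{gj},\xi_g\rangle,\qquad \pi_{gj}=q+\frac\kappa2\Big(\sigma_{gj}-\frac1m\sum_i\sigma_{gi}\Big). \tag{1}
$$

The numbers $\pi_{gj}$ lie in $[0,1]$ and sum to $k_0$. Treat exactly $k_0$ units with these inclusion probabilities, for example by systematic sampling. Once a rule is named, estimate its PAPE by

$$
\hat\tau_f=\frac{\sqrt{2\pi}}{\kappa G}\sum_g\langle v_g(f),\xi_g\rangle\,\overline Y_g(T_g). \tag{2}
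$$

**Theorem 2 (Minimax Risk under Additive Interference)** *Under Assumptions 1–3 with $\beta=1$, the following hold.*

*(a) For every class $\Pi$,*

$$
\frac18\inf_{\epsilon\ge0}\Big(\epsilon^2+\frac{\gamma_\epsilon^2}G\Big)\ \le\ R_1(\Pi)\ \le\ 57\inf_{\epsilon\ge0}\Big(\epsilon^2+\frac{\gamma_\epsilon^2}G\Big).
$$

*(b) The design (1) and estimator (2) satisfy*

$$
\mathbb E(\hat\tau_f-\tau_f)^2\le\frac{2\pi}{\kappa^2}\Big\{e(f)^2+\frac{\ell(f)^2}G\Big\}.
$$

*If $f$ treats $k_0$ units in every site, this bound requires $W_g$ to be affine only on $\{t:|t|=k_0\}$.*

*(c) For every design $D$ there is a design $D'$ of the form (1), with $k_0=\lfloor m/2\rfloor$, such that $R(f,D')\le227\,R(f,D)$ for all rules $f$.*

Appendix A.2 contains the proof. Under a common layout, part (a) says that a root mean squared error of $\delta$ requires $\gamma_{3\delta}^2/(9\delta^2)$ sites, and that $114\,\gamma_{\delta/11}^2/\delta^2$ sites suffice. The squared factorization norm is thus the price of not knowing the rule in advance.

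Part (b) gives a further reason to hold the number of treated units fixed, as the PAPE does. When the experiment and the rule share a budget, outcomes may depend on the total number treated in an arbitrary way.

### 2.4 Interference of Higher Order

When $\beta>1$, the experiment must also reveal products of treatments. We achieve this by combining $\beta$ independent Gaussian sign vectors. The idea of handling each argument of a multilinear form separately also underlies multilinear Grothendieck inequalities (Bombal, Pérez-García and Villanueva, 2004).

**Theorem 3 (Risk under Interference of Order $\beta$)** *Under Assumptions 1–3, every factorization yields an independent design $D$, depending only on $\beta$ and the vectors $a_{gj}$, such that*

$$
R(f,D)\le C_\beta\Big\{e(f)^2+\frac1{G^2}\sum_g(1+\|v_g(f)\|)^{2\beta}\Big\}.
$$

*In particular, if $\Pi$ has a common layout,*

$$
\frac18\inf_\epsilon\Big(\epsilon^2+\frac{\gamma_\epsilon^2}G\Big)\le R_\beta(\Pi)\le C_\beta\inf_\epsilon\Big\{\epsilon^2+\frac{(1+\gamma_\epsilon)^{2\beta}}G\Big\}.
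$$

Appendix A.3 contains the design and the proof. This design does not fix the number treated. The next theorem shows that the exponent $2\beta$ cannot be lowered in general.

### 2.5 The Prescriptive Effect Curve and the Ex-ante Evaluation

Suppose that a score ranks the units in each site, but the budget has not been decided. Label the units by rank and let $f^k$ treat the first $k$. The PAPEs of the class $\Pi_{\rm curve}=\{f^0,\dots,f^m\}$ form the prescriptive effect curve.

We compare the optimal design with two families of nonadaptive designs. In a *covariate-blind* design, each $T_g$ is distributed as a mixture of lotteries. This family includes complete, Bernoulli, and cluster randomization as well as randomized saturation. In an *ex-ante* design, each $T_g$ is distributed as a mixture of lotteries and the rules $f^k$.

**Theorem 4 (Risk for the Prescriptive Effect Curve)** *Under Assumptions 1–3, the following hold.*

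*(a) $R_\beta(\Pi_{\rm curve})\asymp_\beta\min\{1,(\log m)^{2\beta}/G\}$.*

*(b) The infimum of $\max_kR(f^k,D)$ over covariate-blind designs is $\asymp_\beta\min\{1,m^\beta/G\}$.*

*(c) Every ex-ante design has $\max_kR(f^k,D)\ge c\min\{1,\sqrt m/G\}$.*

Appendix A.4 contains the proof. For additive interference, an asymptotically exact solution is easy to implement. In each site, draw $\lambda$ with $\log\lambda$ uniform on $[-\log m,0]$. Assign the top-ranked unit by a fair coin. Then move down the ranking, switching arms at each step with probability $(1-e^{-\lambda})/2$. We call this the *switching design*.

**Theorem 5 (Optimality of the Switching Design)** *Under Assumptions 1–3 with $\beta=1$, the switching design admits, for every $k$, an unbiased estimator of $\tau_{f^k}$ with variance at most*

$$
\frac{4(\log m)^2}{\pi^2G}+\frac{C\log m}G.
$$

*If $m\to\infty$ and $G/(\log m)^2\to\infty$, every nonadaptive design has $\max_kR(f^k,D)\ge\{4/\pi^2-o(1)\}(\log m)^2/G$.*

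Appendix A.5 contains the proof. The logarithm reflects the known factorization norm of the triangular matrix (Kwapień and Pełczyński, 1970; Mathias, 1993). The theorem shows that binary assignments attain it with no loss in the leading constant.

### 2.6 Choosing a Rule

A policy maker may use the experiment to select either a rule in $\Pi$ or a lottery, whose PAPE is zero. The minimax regret is

$$
\operatorname{Reg}_\beta(\Pi)=\inf_{D,\hat f}\ \sup\ \mathbb E\Big\{\max\big(0,\max_{f\in\Pi}\tau_f\big)-\tau_{\hat f}\Big\}.
$$

When the rules share a budget, this is the usual regret in expected outcomes.

**Theorem 6 (Regret and Evaluation Error)** *Under Assumptions 1–3, for every $\beta$ and every class $\Pi$,*

$$
\frac1{23}\sqrt{R_\beta(\Pi)}\ \le\ \operatorname{Reg}_\beta(\Pi)\ \le\ 40\sqrt{R_\beta(\Pi)\log(2|\Pi|)}.
$$

Appendix A.6 contains the proof. Without interference, minimax regret is governed by the VC dimension (Kitagawa and Tetenov, 2018). Here the VC dimension still bounds the factor $\log(2|\Pi|)$ through Sauer's lemma, but $R_\beta(\Pi)$ can carry a much larger cost, as we now show.

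## 3 Further Examples

In parts (b) and (c) below, each site has $m=2^d$ units, one for each covariate vector $x\in\{-1,1\}^d$, where $d\ge2$.

**Proposition 1 (Three Classes of Rules)** *Under Assumptions 1–3, the following hold.*

*(a) For the class of all rules, $R_\beta\asymp_\beta\min\{1,m^\beta/G\}$.*

*(b) For decision trees of depth at most $J$, where $1\le J\le d$, we have $R_1\asymp\min\{1,N_J/G\}$ with $N_J=\sum_{i=1}^J\binom di$.*

*(c) For linear rules $1\{\theta_0+\theta^\top x>0\}$, we have $R_1\ge c\min\{1,2^{cd}/G\}$.*

Appendix A.7 contains the proof. By Theorem 6, learning a linear rule to a small constant regret takes exponentially many sites in $d$, even sequentially.

Assumption 2 allows one unit to drive the outcome of a whole site. The conclusions do not depend on this possibility.

**Proposition 2 (Limited Influence)** *Under Assumptions 1–3 with $\beta=1$, suppose also that changing one treatment changes $W_g$ by at most $2/r$, where $r\in\{1,\dots,m\}$.*

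*(a) Theorems 1, 2(a), and 6 remain valid when the maximum in $e(f)$ is replaced by the average of the $r$ largest terms.*

*(b) Let $r=m$. For $\Pi_{\rm curve}$, some design has maximal risk at most $C\log^2(2G)/G$. Every covariate-blind design has maximal risk at least $c\min\{1,m/G\}$. If $m\ge\max(8,G^{2/3})$, every ex-ante design has maximal risk at least $cG^{-2/3}$.*

Appendix A.8 contains the proof.

## 4 Concluding Remarks

Under unknown low-order interference within sites, an experiment can still evaluate rules that are chosen later. It must be designed with a class of rules in mind, and under additive interference the factorization norm of that class determines the number of sites required. The prescriptive effect curve of a known score costs only a logarithmic factor, whereas linear rules in many covariates can be very expensive.

The results have limits. The lower bounds are worst-case statements that rely on site-level noise and on spillovers that cannot be traced to their source. A known sparse network may permit more precise evaluation. For $\beta>1$, the factorization norm determines the cost only up to a power, and Theorem 6 leaves a gap of $\sqrt{\log(2|\Pi|)}$. Closing these gaps, and allowing interference between sites, remain open problems.

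## A Supplementary Appendix

### A.1 Proof of Theorem 1

For lists of functions $w=(w_g)$ and $W=(W_g)$, put $\langle w,W\rangle=\sum_g\mathbb E_{\mu_g}(w_gW_g)$, with associated norm $\|\cdot\|$. Write $\tau_f(W)$ for the PAPE under $W$, and define

$$
B_f(w)=\max_{W\in\mathcal W_\beta^G}\{\tau_f(W)-\langle w,W\rangle/G\}\ge0.
$$

The infimum over $w$ of $\|w\|-\langle w,W\rangle$ is $0$ if $\|W\|\le1$ and $-\infty$ otherwise. Since $\mathcal W_\beta^G$ is convex and compact, the minimax theorem gives

$$
\omega(f,\mu)=\min_w\{B_f(w)+\|w\|/G\}. \tag{A1}
$$

The minimum is attained because the objective is continuous and coercive on a finite-dimensional space.

For part (a), take a minimizer $w$ and the estimator $\sum_gw_g(T_g)\overline Y_g(T_g)/G$. Its mean is $\langle w,W\rangle/G$. Because $\mathcal W_\beta$ is symmetric, its absolute bias is at most $B_f(w)$. By independence and the second moment bound, its variance is at most $\|w\|^2/G^2$. Equation (A1) proves part (a).

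For part (b), let $U_g$ be independent standard normal variables. For $W\in\mathcal W_\beta^G$, let $P_W$ be the distribution of the data when

$$
Y_{gj}(t)=\{W_g(t)+U_g\}/\sqrt2\quad\text{for all }j.
$$

Assumptions 1 and 2 hold, and the PAPE is $\tau_f(W)/\sqrt2$. Let $\mu_g$ be the distribution of $T_g$ under $P_0$. The chain rule and Pinsker's inequality give

$$
\operatorname{KL}(P_0\,\|\,P_W)=\|W\|^2/2,\qquad \operatorname{TV}(P_0,P_W)\le\|W\|/2. \tag{A2}
$$

Let $W$ attain $\omega=\omega(f,\mu)$. Every real $x$ satisfies $x^2+(x-\omega/\sqrt2)^2\ge\omega^2/4$. Hence the mean squared errors of any estimator under $P_0$ and $P_W$ sum to at least $(\omega^2/4)(1-\operatorname{TV})\ge\omega^2/8$. One of them is at least $\omega^2/16$. $\square$

The following consequence is used for all the examples.

**Lemma 1 (Lower Bound from One Outcome Function)** *Let $\mu$ be as in Theorem 1(b), and put $\bar\mu=\sum_g\mu_g/G$. Suppose that $f$ uses the assignment $t$ in every site, and that $W\in\mathcal W_\beta$ satisfies $\Delta_t(W)\ge a>0$ and $\mathbb E_{\bar\mu}(W^2)\le\delta$. Then*

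$$
R(f,D)\ge\frac{a^2}{16}\min\Big\{1,\frac1{G\delta}\Big\}.
$$

**Proof** The functions $W_g=\min\{1,(G\delta)^{-1/2}\}W$ are feasible in the definition of $\omega(f,\mu)$. $\square$

### A.2 Proof of Theorem 2

We begin with part (b). Fix a site and drop its index. Write $W(t)=b_0+\langle b,t\rangle$, so that $\Delta_f(W)=\langle b,f-p\mathbf 1\rangle$. If $|f|=k_0$, this representation is needed only on $\{t:|t|=k_0\}$.

Let $h_j=\langle a_j,v\rangle$, and let a bar denote an average over $j$. Since $a_j$ is a unit vector,

$$
\mathbb E\{\langle v,\xi\rangle\operatorname{sign}\langle a_j,\xi\rangle\}=\sqrt{2/\pi}\;h_j. \tag{A3}
$$

Thus the weight $w=\sqrt{2\pi}\langle v,\xi\rangle/\kappa$ satisfies

$$
\mathbb E(w)=0,\qquad\mathbb E(wT_j)=h_j-\bar h,\qquad\mathbb E(w^2)=2\pi\|v\|^2/\kappa^2.
$$

Put $u=h-(f-p\mathbf 1)$. The bias in this site is $\langle b,u-\bar u\mathbf 1\rangle$. If $u\ne0$, the two points

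$$
q\mathbf 1\pm\kappa(u-\bar u\mathbf 1)/(2\|u\|_\infty)
$$

lie in $[0,1]^m$ and have coordinate sum $k_0$. They therefore belong to the convex hull of $\{t:|t|=k_0\}$, on which $|b_0+\langle b,\cdot\rangle|\le1$. Subtracting the two values bounds the absolute bias by $2\|u\|_\infty/\kappa$.

Averaging over sites, the absolute bias of $\hat\tau_f$ is at most $2e(f)/\kappa$. Its variance is at most $2\pi\ell(f)^2/(\kappa^2G)$. This proves part (b). With $k_0=\lfloor m/2\rfloor$ we have $\kappa\ge1/3$, and $18\pi<57$ gives the upper bound in part (a).

Next, take any design $D$ and its $\mu$ from Theorem 1(b). For each rule $f$, let $w^f$ attain the minimum in (A1). In the Euclidean space $L^2(\mu_g)$, let $a_{gj}$ be the function $t\mapsto s_j$, which is a unit vector. Let $v_g(f)=w_g^f/2$.

The functions $\pm s_j$ belong to $\mathcal W_1$, and $\Delta_{f_g}(s_j)=2\{f_{gj}-p_g(f)\}$. Choosing the best such function in each site gives $B_f(w^f)\ge2e(f)$. In addition, $\|w^f\|/G=2\ell(f)/\sqrt G$. Therefore,

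$$
e(f)+\ell(f)/\sqrt G\le\omega(f,\mu)/2\le2\sqrt{R(f,D)}. \tag{A4}
$$

Let $R=\max_{f\in\Pi}R(f,D)$ and $\epsilon=2\sqrt R$. Equation (A4) gives $\epsilon^2+\gamma_\epsilon^2/G\le8R$, which is the lower bound in part (a).

Finally, the vectors $a_{gj}$ do not depend on $f$. Let $D'$ be the design (1) built from them. Part (b) and (A4) give $R(f,D')\le72\pi R(f,D)$, which proves part (c). $\square$

### A.3 Proof of Theorem 3

We may assume $\beta\le m$. Fix a site and drop its index. Write $W$ as a multilinear polynomial in $s$, so that $|W|\le1$ on $[-1,1]^m$. We estimate the two terms of $\Delta_f(W)$ separately.

*Approximating the rule.* Let $\epsilon=\max_j|f_j-p-\langle a_j,v\rangle|$. We may assume $\epsilon\le1$, since otherwise replacing $v$ by zero reduces both error and length. Put

$$
\tilde a_j=(a_j,1)/\sqrt2,\qquad\tilde v=\sqrt2\,(2v,\,2p-1),\qquad h_j=\langle\tilde a_j,\tilde v\rangle.
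$$

Then $\|\tilde a_j\|=1$, $\|\tilde v\|^2\le8\|v\|^2+2$, and $\|h-(2f-\mathbf 1)\|_\infty=2\epsilon$.

Write $W(x)=\sum_{k=0}^\beta A_k(x,\dots,x)$, where $A_k$ is a symmetric $k$-linear form. Let $Z$ be uniform on $[-1,1]$. Choose polynomials $\phi_0,\dots,\phi_\beta$ with $\mathbb E\{\phi_k(Z)Z^i\}=1\{i=k\}$ for $0\le i,k\le\beta$. Then

$$
A_k(x,\dots,x)=\mathbb E\{\phi_k(Z)W(Zx)\}, \tag{A5}
$$

which is at most $C_\beta$ in absolute value on $[-1,1]^m$. Polarization gives $|A_k(x^1,\dots,x^k)|\le C_\beta\prod_l\|x^l\|_\infty$. Since $\|h\|_\infty\le3$, replacing one argument at a time yields

$$
|W(h)-W(2f-\mathbf 1)|\le C_\beta\epsilon.
$$

*Estimating $W(h)$.* Draw $Z$ and standard normal vectors $\xi_1,\dots,\xi_\beta$, all independent. Let $\sigma^l_j=\operatorname{sign}\langle\tilde a_j,\xi_l\rangle$ and $\sigma=\sum_l\sigma^l$. Given these variables, draw the signs $s_j$ independently with means $Z\sigma_j/\beta$. By multilinearity, the conditional mean of $W(s)$ is $W(Z\sigma/\beta)$. Use the weight

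$$
w=\sum_{k=0}^\beta\frac{\beta^k}{k!}\,\phi_k(Z)\prod_{l=1}^k\zeta_l,\qquad\zeta_l=\sqrt{\pi/2}\,\langle\tilde v,\xi_l\rangle.
$$

By (A5),

$$
\mathbb E\{wW(s)\}=\sum_{k=0}^\beta\frac1{k!}\sum_{l_1,\dots,l_k=1}^\beta\mathbb E\{\zeta_1\cdots\zeta_k\,A_k(\sigma^{l_1},\dots,\sigma^{l_k})\}.
$$

If some $l\le k$ is missing from $l_1,\dots,l_k$, the term vanishes, because $\zeta_l$ is then an independent factor with mean zero. The remaining $k!$ terms correspond to permutations of $1,\dots,k$. Each equals $A_k(h,\dots,h)$ by independence and (A3). Hence $\mathbb E\{wW(s)\}=W(h)$. Moreover, $\mathbb E(w^2)\le C_\beta(1+\|v\|)^{2\beta}$.

*Estimating the lottery.* Under the lottery of size $k$, a product of $i$ distinct treatment indicators has mean $\binom ki/\binom mi$. The mean of $W$ is thus a polynomial in $k$ of degree at most $\beta$. Choose nodes $n_0,\dots,n_\beta\in\{0,\dots,m\}$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials $Q_i$ are ratios of such determinants, so $|Q_i|\le1$ on $\{0,\dots,m\}$. Draw $i$ uniformly and run the lottery of size $n_i$. The weight $w'=(\beta+1)Q_i(|f|)$ is unbiased for the lottery of size $|f|$, and $|w'|\le\beta+1$.

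In each site, choose between these two experiments by a fair coin, and weight the site average by $2w$ or $-2w'$. Averaging over sites gives the first claim. The second follows by using one factorization for all sites and noting that $R_\beta\ge R_1$. $\square$

### A.4 Proof of Theorem 4

*Upper bounds.* The zero estimator has risk at most 4. For part (a), we use the dyadic factorization familiar from differential privacy (e.g., Dwork et al., 2010). Let $L=1+\lceil\log_2m\rceil$, and index coordinates by the dyadic subintervals of $\{1,\dots,2^{L-1}\}$. Let $\sqrt L\,a_j$ be the indicator of the $L$ intervals containing $j$.

The set $\{1,\dots,k\}$ is a disjoint union of at most $L$ dyadic intervals. Let $v(f^k)/\sqrt L$ be their indicator, with $k/m$ subtracted in the coordinate of the full interval. This factorization has zero error and length at most $2L$, so Theorem 3 applies.

For part (b), let $a_j$ be the standard basis vectors and $v=f-p\mathbf 1$. This factorizes every rule with zero error and length at most $\sqrt m$. The resulting design in Theorem 3 is exchangeable within sites and hence covariate-blind.

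*Small sites.* The function $W=s_1$ has $\Delta_{f^1}(W)=2-2/m\ge1$. Lemma 1 gives risk at least $1/(16G)$. It therefore suffices to prove the lower bounds for $m$ above a universal constant.

*Lower bound in (a).* We use the following theorem of Titchmarsh (1926) and Riesz (1928). The map $x\mapsto\{\sum_jx_j/(k+\frac12-j)\}_{k\in\mathbb Z}$ is bounded on $\ell^\nu(\mathbb Z)$ for $1<\nu<\infty$, and its norm on $\ell^2(\mathbb Z)$ is $\pi$.

Define $c_k\in\mathbb R^m$ by $c_{kj}=1/(k+\frac12-j)$, and let $H_k=\|c_k\|_1$. For $1\le k<m$,

$$
H_k=\log\{k(m-k)\}+O(1),\qquad\sum_jc_{kj}=\log\frac k{m-k}+O(1),\qquad\|c_k\|_2^2\le\pi^2. \tag{A6}
$$

The function $W^k=(\langle c_k,s\rangle/H_k)^\beta$ belongs to $\mathcal W_\beta$ and equals 1 at $f^k$. Under any lottery, the variance formula for sampling without replacement gives

$$
\mathbb E\langle c_k,s\rangle^2\le\Big(\sum_jc_{kj}\Big)^2+2\|c_k\|_2^2.
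$$

Since $|W^k|\le|\langle c_k,s\rangle|/H_k$, it follows that $\Delta_{f^k}(W^k)\ge1-C/\log m\ge1/2$ for $m/3\le k\le2m/3$.

The cited theorem with $\nu=2\beta$ gives $\sum_k\langle c_k,s\rangle^{2\beta}\le C_\beta m$ for every $s$. Hence some $k$ in this range has $\mathbb E_{\bar\mu}\{(W^k)^2\}\le C_\beta(\log m)^{-2\beta}$. Lemma 1 completes the argument.

*Lower bounds in (b) and (c).* For $1\le n\le k\le m-n$, let

$$
V_{k,n}(s)=\frac1{2n}\sum_{j=1}^n(s_{k+1-j}-s_{k+j}).
$$

This function is bounded by 1, equals 1 at $f^k$, and vanishes at $f^l$ when $|l-k|\ge n$. A lottery is invariant under independent swaps within the $n$ pairs. Thus, under any lottery, $V_{k,n}$ is symmetric, $\mathbb E(V_{k,n}^2)\le1/n$, and Khintchine's inequality gives $\mathbb E(V_{k,n}^{2\beta})\le C_\beta n^{-\beta}$.

For part (b), take $k=n=\lfloor m/2\rfloor$ and $W=V_{n,n}^\beta$. Then $\Delta_{f^n}(W)\ge1-1/n$ and $\mathbb E_{\bar\mu}(W^2)\le C_\beta m^{-\beta}$, so Lemma 1 applies.

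For part (c), note that $\Delta_{f^k}(V_{k,n})=1$. Averaging over $k$ shows that every ex-ante design has some $k$ with

$$
\mathbb E_{\bar\mu}(V_{k,n}^2)\le\frac1n+\frac{2n}{m-2n+1}. \tag{A7}
$$

Take $n=\lfloor\sqrt m\rfloor$ and apply Lemma 1. $\square$

### A.5 Proof of Theorem 5

Under the switching design, $\mathbb E(s)=0$, and $\Sigma=\mathbb E(ss^\top)$ has entries $\mathbb E(e^{-\lambda|i-j|})$ and is positive definite. Fix $1\le k<m$, since the other two PAPEs are zero. Put $u=2\{f^k-(k/m)\mathbf 1\}$ and $w=u^\top\Sigma^{-1}s$. Then $\mathbb E(w)=0$ and $\mathbb E(ws)=u$. Weighting site averages by $w$ therefore gives an unbiased estimator with variance at most $u^\top\Sigma^{-1}u/G$. By enlarging $C$, we may assume $m\ge16$.

By Poisson summation, the spectral density $S(\theta)=\sum_{n\in\mathbb Z}\mathbb E(e^{-\lambda|n|})e^{in\theta}$ satisfies

$$
S(\theta)\ge\mathbb E\frac{2\lambda}{\lambda^2+\theta^2}=\frac2{|\theta|\log m}\Big\{\frac\pi2-\arctan|\theta|-\arctan\frac1{m|\theta|}\Big\}.
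$$

For $|\theta|\le1/m$, restricting $\lambda$ to $[1/m,2/m]$ gives $S(\theta)\ge cm/\log m$. For $1/m\le|\theta|\le\pi$, the expression in braces is at least $c$, and also at least $\pi/2-|\theta|-1/(m|\theta|)$. Consequently,

$$
1/S(\theta)\le(|\theta|/\pi+C\theta^2+C/m)\log m\qquad(|\theta|\le\pi). \tag{A8}
$$

Extend $u$ to $\mathbb Z$ by letting it decay linearly to zero over $m$ steps on each side, and let $\hat u$ be its Fourier transform. For $b\in\mathbb R^m$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
\langle b,u\rangle^2\le(b^\top\Sigma b)\,I,\qquad I=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u(\theta)|^2}{S(\theta)}\,d\theta.
$$

Hence $u^\top\Sigma^{-1}u\le I$. The increments of the extended sequence consist of one jump of size 2 and two constant runs of size at most $2/m$. Therefore,

$$
|\hat u(\theta)|\le\min\Big\{Cm,\ \frac{2+C/(m|\theta|)}{|1-e^{i\theta}|}\Big\}.
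$$

Combining this with (A8) and $|1-e^{i\theta}|^{-2}\le\theta^{-2}+C$ gives

$$
I\le\frac{\log m}\pi\int_{1/m}^\pi\frac4{\pi\theta}\,d\theta+C\log m\le\frac4{\pi^2}(\log m)^2+C\log m.
$$

For the lower bound, consider the $(1-o(1))m$ values of $k$ between $m/\log m$ and $m-m/\log m$. By (A6), uniformly in these $k$, we have $H_k=(2+o(1))\log m$, and $W=\langle c_k,s\rangle/H_k$ satisfies $\Delta_{f^k}(W)=1+o(1)$. Since $\sum_k\langle c_k,s\rangle^2\le\pi^2m$, one of them has

$$
I_0:=\sum_g\mathbb E_{\mu_g}(W^2)\le(1+o(1))\frac{\pi^2G}{4(\log m)^2}.
$$

Fix $\eta\in(0,1)$ and consider $Y_{gj}(t)=\vartheta W(t)+\sqrt{1-\eta^2}\,U_g$ for $|\vartheta|\le\eta$. Assumption 2 holds. For a nonadaptive design, the Fisher information about $\vartheta$ is $I_0/(1-\eta^2)$. The van Trees inequality (Gill and Levit, 1995), with the squared cosine prior on $[-\eta,\eta]$, gives

$$
R(f^k,D)\ge\frac{\Delta_{f^k}(W)^2}{I_0/(1-\eta^2)+\pi^2/\eta^2}.
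$$

Take the stated limit and then let $\eta\to0$. $\square$

### A.6 Proof of Theorem 6

Write $\bar\omega(\mu)=\max_{f\in\Pi}\omega(f,\mu)$. Theorem 1 gives $\sqrt{R_\beta(\Pi)}\le\inf_\mu\bar\omega(\mu)\le4\sqrt{R_\beta(\Pi)}$.

For the lower bound, take any design and its $\mu$ from Appendix A.1. Let $f$ and $W$ attain $\bar\omega=\bar\omega(\mu)$. Both $W$ and $-W$ are feasible in the definition of $\omega$, so $|\tau_{\hat f}(W)|\le\bar\omega$ for every possible choice $\hat f$.

Let $\mathbb E_\pm$ denote expectation under $P_{\pm W/4}$. By (A2), these two distributions are within total variation distance $1/4$. The two regrets sum to at least

$$
\frac1{4\sqrt2}\big\{\bar\omega-\mathbb E_+\tau_{\hat f}(W)+\mathbb E_-\tau_{\hat f}(W)\big\}\ge\frac{\bar\omega}{8\sqrt2}.
$$

One of them is at least $\bar\omega/23$.

For the upper bound, use an independent design with marginals $\mu$, and put $L=\log(2|\Pi|)$. For each $f$, let $w^f$ attain (A1) and put $S_f=\|w^f\|$. Define $\tilde\tau_f$ as the average of the variables $w_g^f(T_g)\overline Y_g(T_g)$ after clipping them at $\pm S_f/\sqrt L$. If $S_f=0$, then $\tilde\tau_f=0$ has error at most $\bar\omega$, so suppose $S_f>0$.

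Clipping changes the mean by at most $S_f\sqrt L/G$. Let $X_f=G(\tilde\tau_f-\mathbb E\tilde\tau_f)/S_f$. It is a sum of independent centered terms bounded by $2/\sqrt L$, with total variance at most 1. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E\exp(\pm\sqrt L\,X_f/2)\le e^{L/4}.
$$

Summing over rules and signs and applying Jensen's inequality gives $\mathbb E\max_f|X_f|\le2.5\sqrt L$. Thus,

$$
\mathbb E\max_f|\tilde\tau_f-\tau_f|\le\bar\omega\,(1+3.5\sqrt L)\le5\sqrt L\,\bar\omega.
$$

Select the largest estimate, with the lottery estimated as zero. The regret is at most $10\sqrt L\,\bar\omega$. Taking the infimum over $\mu$ finishes the proof. $\square$

### A.7 Proof of Proposition 1

Each lower bound uses a family of pairs $(f,W)$ for which the average of $W(s)^2$ over the family is at most $\delta$ for every $s$. For any design, some pair then satisfies Lemma 1.

(a) The upper bound was proved in Appendix A.4. For the lower bound, apply all permutations of the units to the pair $(f^n,V_{n,n}^\beta)$ with $n=\lfloor m/2\rfloor$. For fixed $s$, averaging over permutations is the same as averaging over a lottery, so $\delta=C_\beta m^{-\beta}$. Small $m$ is handled as in Appendix A.4.

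(b) Let $\chi_A(x)=\prod_{i\in A}x_i$ and $\hat s(A)=2^{-d}\sum_xs_x\chi_A(x)$. A tree of depth at most $J$ is a polynomial of degree at most $J$. Thus $f-p$ is a combination of the $N_J$ characters with $1\le|A|\le J$, and its squared coefficients sum to at most $1/4$. The vectors $a_x=\{\chi_A(x)\}_A/\sqrt{N_J}$ give $\gamma_0^2\le N_J/4$, and Theorem 2 gives the upper bound.

For the lower bound, the rule $1\{\chi_A(x)=1\}$ is such a tree, and $W(s)=\hat s(A)$ has $\Delta(W)=1$ at this rule. Parseval's identity gives $\sum_A\hat s(A)^2\le1$, so $\delta=1/N_J$.

(c) We follow the pattern matrix method of Sherstov (2011). Let $n$ be the largest odd integer with $2n\le d$, and let $M(y)=\operatorname{sign}(\sum_iy_i)$ on $\{-1,1\}^n$. Paturi (1992) shows that, for a universal $c_0>0$, no polynomial of degree at most $c_0n$ approximates $M$ uniformly within $1/3$. By linear programming duality, there is a function $\psi$ with

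$$
\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)M(y)\ge\frac13,\qquad\tilde\psi(A):=\sum_y\psi(y)\chi_A(y)=0\ \text{ for }|A|\le c_0n.
$$

Form $n$ disjoint pairs of covariates. Let $E$ select one covariate from each pair, and let $z\in\{-1,1\}^n$. With $\circ$ denoting the entrywise product, consider the linear rule $1\{M(z\circ x_E)=1\}$ and the function

$$
W(s)=2^{n-d}\sum_x\psi(z\circ x_E)s_x=\sum_{A\subseteq\{1,\dots,n\}}\tilde\psi(A)\chi_A(z)\,\hat s(E_A),
$$

where $E_A$ is the set of covariates selected from the pairs in $A$. The coefficients of $W$ have absolute sum 1 and sum 0. Hence $W\in\mathcal W_1$, and $\Delta(W)\ge1/3$ at this rule.

Averaging $W(s)^2$ over $z$ gives $\sum_A\tilde\psi(A)^2\hat s(E_A)^2$. For uniform $E$, a given set of covariates can equal $E_A$ for at most one $A$, and then does so with probability $2^{-|A|}$. Since $|\tilde\psi|\le1$, Parseval's identity gives $\delta=2^{-c_0n}$. $\square$

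### A.8 Proof of Proposition 2

(a) The proofs of Theorems 1 and 6 use only that the set of mean functions is convex, compact, and symmetric. This remains true under the added restriction.

For $W=b_0+\langle b,s\rangle$, the restrictions imply $\|b\|_1\le1$ and $\|b\|_\infty\le1/r$, and every such $b$ is allowed when $b_0=0$. The maximum of $\langle b,u\rangle$ over these $b$ is the average $\|u\|_{(r)}$ of the $r$ largest values of $|u_j|$. Thus $B_f(w^f)\ge2e(f)$ still holds in Appendix A.2. The absolute bias of (2) in a site is

$$
2|\langle b,u-\bar u\mathbf 1\rangle|\le4\|u\|_{(r)}\le2\|u\|_{(r)}/\kappa.
$$

The rest of that proof is unchanged.

(b) Divide the ranking into at most $G$ consecutive blocks of size at most $\lceil m/G\rceil$. Rounding $k$ down to a block boundary changes fewer than $m/G$ treatments. Apply the dyadic factorization of Appendix A.4 to the blocks, keeping the centering term $k/m$. This gives $e(f^k)\le1/G$ and $\ell(f^k)\le C\log(2G)$, so part (a) yields the upper bound.

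For the lower bounds, $W=(2n/m)V_{k,n}$ satisfies the restriction with $r=m$, and $\Delta_{f^k}(W)=2n/m$. For a covariate-blind design, take $k=n=\lfloor m/2\rfloor$, so that $\mathbb E_{\bar\mu}(W^2)\le1/n$.

For an ex-ante design, take $n=\lceil mG^{-1/3}/8\rceil$. The condition on $m$ gives $n\le m/4$, $n/m\asymp G^{-1/3}$, and $1/n\le8G^{-1/3}$. By (A7), some $k$ has $\mathbb E_{\bar\mu}(W^2)\le C/G$. Lemma 1 gives both claims. $\square$
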